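# Minimax Quantile Levels for Average-Reward Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based distributional reinforcement learning has recently been extended to the average-reward setting, where no discount factor damps the error of repeated quantile projection. In this work, we determine the smallest worst-case long-run error attainable with $n$ equally weighted quantiles at fixed levels, for finite MDPs with bounded rewards. For prediction with mixing time at most $t\le n$, the minimax gap between the growth rates of the quantiles and the average reward is $\Theta((t/n)^{2/3})$. For control in which each quantile is maximized over actions separately, with optimal bias span at most $H$ and $2\le H\le n$, it is $\Theta((H/n)^{1/2})$. The lower bounds hold for every choice of levels, and explicit levels attain them up to absolute constants. A model-free differential algorithm attains both rates almost surely. Apart from a tie condition on the levels, we also show that no choice of levels keeps the differential quantile update bounded on all problems when its average-reward estimate is consistent.

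## 1 Introduction

Quantile-based distributional reinforcement learning (RL) represents a return distribution by $n$ quantiles and learns them by bootstrapping (Dabney et al. 2018). Rojas and Lee (2025) brought this approach to the *average-reward* setting. Their D3 algorithms subtract an estimate of the average reward from each reward and then apply an undiscounted quantile update. They left the theory of these algorithms open.

The obstacle is that the projection errors are never discounted away, and the discounted error bounds diverge as the discount factor tends to one. This raises two questions: *how many quantiles does an infinite horizon require?* and *where should they be placed?*

In this work, we answer both questions up to absolute constants, for equally weighted quantiles at fixed levels. We ask that every quantile produced by undiscounted dynamic programming grow at the average reward, up to a small error $\varepsilon$. With rewards in $[-1,1]$, the answers are as follows.

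| Setting | Quantiles necessary and sufficient | Levels that attain the bound |
|---|---|---|
| Prediction, mixing time $\le t$ | $\Theta(t\,\varepsilon^{-3/2})$ | a cubic perturbation of $i/(n+1)$ |
| Quantile-wise control, bias span $\le H$ | $\Theta(H\varepsilon^{-2})$ | $i/(n+1)$ |

There are no logarithmic factors and no dependence on the number of states. The same rates govern the normalized error of discounted quantile fixed points as the discount factor tends to one.

They also govern learning from samples. If no level is a multiple of $1/n$, then there is a problem on which the D3 prediction update stays bounded only when its average-reward estimate is *wrong* by order $(t/n)^{2/3}$. We give a variant that stays bounded with an error of that order.

## 2 Related Work

Dabney et al. (2018) chose the midpoint levels $(2i-1)/2n$, which are optimal for a single projection. Rowland et al. (2024) proved convergence of discounted quantile TD-learning. For rewards in $[-1,1]$, Rowland et al. (2023) bounded its value error by $1/(n(1-\gamma)^2)$. Tuning $\gamma$ in that bound gives the average reward with $O(t\varepsilon^{-2})$ quantiles. Bringas Miranda, Garivier, and Cappé (2026) used a waiting state with a rare exit to show that midpoint levels lose a horizon factor in the worst case. Our lower bounds also use a waiting state, but they cover all levels.

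Kaya et al. (2026) developed a convergent *categorical* method for the average-reward setting, whose operator has a fixed point when rewards are centered at the true average. Our results show that no choice of quantile levels has this property on all problems. Maximizing each quantile separately comes from the literature on quantile MDPs (Li, Zhong, and Brandeau 2022; Hau et al. 2024).

Our upper bound for prediction adapts the comparison method for bistable fronts (Fife and McLeod 1977), with correctors as in the perturbed test function method (Evans 1989). The link between the cubic nonlinearity and majority voting appears in Etheridge, Freeman, and Penington (2017). It is known in other models that discreteness can pin a front or alter its speed (Keener 1987; Brunet and Derrida 1997). To our knowledge, the minimax problem over quantile levels has not been solved before.

## 3 Preliminaries

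### 3.1 Average-Reward Reinforcement Learning

We consider MDPs with finitely many states, actions, and rewards, with all rewards in $[-1,1]$. We write $(R,S')$ for the reward and next state, and $G_k=R_1+\dots+R_k$. The optimality equation is

$$\bar r+v(s)=\max_a\mathbb E[R+v(S')\mid s,a].\tag{1}$$

For integers $t,H\ge1$, we use two classes of problems.

* The *control* class $\mathcal C_H$ contains the MDPs for which (1) has a solution with $\max v-\min v\le H$.
* The *prediction* class $\mathcal P_t$ contains the one-action MDPs whose transition matrix $P$ has a stationary distribution $\mu$ with $\max_s\|P^t(s,\cdot)-\mu\|_{\rm TV}\le1/4$. The policy being evaluated is absorbed into the transitions.

We also write $\mu$ for the averaging operator. In $\mathcal P_t$, we have $\|P^j-\mu\|_{\infty\to\infty}\le2^{-\lfloor j/t\rfloor}$ for $j\ge t$. Hence, if $r$ is the expected reward, $v=\sum_{j\ge0}(P^j-\mu)r$ solves (1) and $\|v\|_\infty\le3t$.

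### 3.2 Quantile Dynamic Programming

Fix *levels* $0<\tau_1\le\dots\le\tau_n<1$. For a finitely supported $X$, the least and greatest $\tau$-quantiles are

$$q_\tau(X)=\min\{x:\mathbb P(X\le x)\ge\tau\},\qquad \bar q_\tau(X)=\min\{x:\mathbb P(X\le x)>\tau\}.$$

They satisfy

$$\mathbb P(X<q_\tau)<\tau<\mathbb P(X\le\bar q_\tau).\tag{2}$$

For a table $\theta=(\theta_i(s))$, let $X_{s,a}(\theta)=R+\theta_J(S')$, where $J$ is independent and uniform on $\{1,\dots,n\}$. Define

$$(T\theta)_i(s)=\max_a\,q_{\tau_i}\big(X_{s,a}(\theta)\big).\tag{3}$$

Define $\bar T\ge T$ in the same way with $\bar q$. Both operators are piecewise affine, monotone, and commute with the addition of constants. They are therefore nonexpansive in the sup norm.

Let $\varphi(u)=\frac1n\#\{i:\tau_i\le u\}$. If the levels are symmetric, meaning that $\tau_{n+1-i}=1-\tau_i$, then

$$\begin{aligned}\tfrac1n\#\{i:(T\theta)_i(s)\le x\}&=\min_a\varphi\big(\mathbb P(X_{s,a}(\theta)\le x)\big),\\ \tfrac1n\#\{i:(\bar T\theta)_i(s)\ge x\}&=\max_a\varphi\big(\mathbb P(X_{s,a}(\theta)\ge x)\big).\end{aligned}\tag{4}$$

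### 3.3 Differential Quantile Updates

For a state-action table $\Omega$, write $\Omega_j(s)=\max_a\Omega_j(s,a)$. Given the $k$th transition $(S,A,R,S')$, we update all $i$ simultaneously:

$$\Omega_i(S,A)\leftarrow\Omega_i(S,A)+\alpha_k(S,A)\Big(\tau_i-\frac1n\sum_{j=1}^n\mathbf 1\{R-\bar R_{k,i}+\Omega_j(S')<\Omega_i(S,A)\}\Big).\tag{5}$$

The *offsets* $\bar R_{k,i}$ may depend on everything observed so far, including the current transition. D3 TD-learning corresponds to one action, midpoint levels, and a common offset that estimates $\bar r$.

**Assumption 3.1.** The step sizes $\alpha_k(s,a)\ge0$ are chosen before $(R,S')$ is drawn, and vanish unless $(s,a)$ is the current pair. Almost surely, $\sum_k\alpha_k(s,a)=\infty$ and $\sum_k\alpha_k(s,a)^2<\infty$ for every pair.

## 4 Minimax Differential Distributional RL

In this section, we define the long-run error and determine its minimax order for prediction and control. We then turn to learning from samples. The longer proofs are in the Technical Appendix.

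### 4.1 The Long-Run Objective

The table $T^k0$ approximates the quantiles of the $k$-step return, so each entry should grow at rate $\bar r$. The next lemma shows that the actual rates exist, and relates them to differential and discounted fixed points.

**Lemma 4.1.** There are tables $u,\lambda$ such that $T(u+k\lambda)=u+(k+1)\lambda$ for all real $k\ge0$. Moreover:

1. $T^k\theta/k\to\lambda$ for every $\theta$.
2. If $T\theta=\theta+c$ for some table $\theta$ and scalar $c$, then every entry of $\lambda$ equals $c$.
3. The fixed point $\theta_\gamma=T(\gamma\theta_\gamma)$ satisfies $(1-\gamma)\theta_\gamma\to\lambda$ as $\gamma\uparrow1$.

The same statements hold for $\bar T$, with its own tables.

*Proof.* Kohlberg (1980) proved that every nonexpansive piecewise affine self-map of a finite-dimensional normed space has such an invariant half-line. Nonexpansiveness gives statement 1, and hence statement 2. For statement 3, put $\theta=u+\lambda/(1-\gamma)$. Then $\|T(\gamma\theta)-\theta\|_\infty\le(1-\gamma)\|u\|_\infty$, so contraction gives $\|\theta_\gamma-\theta\|_\infty\le\|u\|_\infty$. ∎

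We call the numbers $\lambda_i(s)$ the *rates* of $T$.

**Definition 4.2.** The levels are *$(\varepsilon,N)$-accurate* for an MDP if, entrywise,

$$N(\bar r-\varepsilon)\le T^N0\le\bar T^N0\le N(\bar r+\varepsilon).$$

Iterating these inequalities shows that all rates of $T$ and $\bar T$ then lie within $\varepsilon$ of $\bar r$. All levels are $(2,N)$-accurate.

### 4.2 Prediction

Our levels are the unique solutions in $(0,1)$ of

$$(1-\kappa)\tau_i+\kappa(3\tau_i^2-2\tau_i^3)=\frac{i}{n+1},\qquad\kappa=t^{-1/3}n^{-2/3}.\tag{6}$$

They are symmetric. Using them amounts to replacing the target, with probability $\kappa$, by the median of three independent copies, and then taking quantiles at $i/(n+1)$.

**Theorem 4.3.** Let $1\le t\le n$.

(a) For every choice of levels, there are a problem in $\mathcal P_t$ and a state $s$ such that
$$|\lambda_i(s)-\bar r|\ge\tfrac1{60}(t/n)^{2/3}\quad\text{for at least }n/2\text{ indices }i.$$

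(b) There is $N=N(n,t)$ such that the levels (6) are $\big(800(t/n)^{2/3},N\big)$-accurate for every problem in $\mathcal P_t$.

Part (a) is proved in Appendix A, and part (b) in Appendix B.

The following heuristic explains the exponent. Suppose that the represented distribution has width $W$. Rounding its CDF to multiples of $1/n$ can move it by order $W/n$ per step, which favours a small width. Keeping the width small requires pulling the tails inward, and with skewed rewards this causes a drift of order $t^2/W^2$. The two errors balance at $(t/n)^{2/3}$.

### 4.3 Control

In control, the maximum in (3) can select noisy actions for the upper quantiles and quiet actions for the lower ones. This changes the exponent.

**Theorem 4.4.**

(a) Let $1\le t\le n$. For every choice of levels, there are a problem in $\mathcal C_{2t}$ and a state $s$ such that
$$|\lambda_i(s)-\bar r|\ge\tfrac1{120}(t/n)^{1/2}\quad\text{for at least }n/2\text{ indices }i.$$
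The problem has at most two actions, and each stationary policy induces a problem in $\mathcal P_t$.

(b) There is $N=N(n,H)$ such that the levels $i/(n+1)$ are $\big(3(H/n)^{1/2},N\big)$-accurate for every problem in $\mathcal C_H$.

*Proof.* Part (a) is proved in Appendix A. For (b), note that $\varphi(u)\le(1+1/n)u$. By (4) and induction, the fraction of entries of $(\bar T^N0)(s)$ that are at least $x$ is bounded by

$$e^{N/n}\sup_\pi\mathbb P^\pi_s(G_N\ge x),$$

where the supremum is over history-dependent policies.

Take $N\ge2\sqrt{nH}$ to be a multiple of $H$, and split time into blocks of length $H$. For each block, add the change in $v$ to the sum of the centered rewards $R-\bar r$. By (1), the result has nonpositive conditional mean, and it lies conditionally in an interval of length $3H$. The sum over all blocks differs from $G_N-N\bar r$ by at most $H\le\frac12N\sqrt{H/n}$. The Azuma–Hoeffding inequality gives

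$$\mathbb P^\pi_s\big(G_N\ge N\bar r+3N\sqrt{H/n}\big)\le e^{-25N/(18n)}.$$

The fraction of entries at or above this threshold is thus at most $e^{-7N/(18n)}$. For large $N$, it is less than $1/n$, and so it is zero. The lower bound on $T^N0$ follows in the same way from the first line of (4), using a policy that attains the maximum in (1). ∎

When all policies mix, the quantiles also identify a good stationary policy.

**Proposition 4.5.** Suppose that each deterministic stationary policy induces a problem in $\mathcal P_t$. Use the levels $i/(n+1)$ and $N=N(n,6t)$. Let $c$ be the smallest entry of $T^N0/N$, and set
$$\theta=\max_{0\le j<N}(T^j0-jc),\qquad\beta=(8nt)^{-1/2}.$$
At each state $s$, choose $i$ to maximize $(n+1-i)e^{\beta\theta_i(s)}$, and let $\pi(s)$ attain the maximum in $(T\theta)_i(s)$. Then the average reward of $\pi$ satisfies $\bar r_\pi\ge\bar r-14\sqrt{t/n}$.

*Proof.* The MDP is unichain, so (1) has a solution (Puterman 1994, Chapter 8). Applying Section 3.1 to a maximizing policy shows that its span is at most $6t$. Hence $c\ge\bar r-3\sqrt{6t/n}$. Monotonicity and $T^N0\ge Nc$ give $T\theta\ge\theta+c$.

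Let $Z(s)=\frac1n\max_i(n+1-i)e^{\beta\theta_i(s)}$. Since $\theta(s)$ is sorted, the fraction of its entries that are at least $x$ is bounded by $Z(s)e^{-\beta x}$. For the chosen $i$, we have $\mathbb P(X_{s,\pi(s)}(\theta)\ge\theta_i(s)+c)\ge1-\tau_i$. Therefore

$$\tfrac n{n+1}Z(s)\le\mathbb E_s^\pi\big[e^{\beta(R-c)}Z(S')\big].$$

Iterating shows that $\mathbb E_s^\pi e^{\beta G_k}$ has exponential growth rate at least $\beta c-1/n$. Hoeffding's lemma, applied as above to blocks of length $t$ and range $8t$, bounds that rate by $\beta\bar r_\pi+8\beta^2t$. Thus $\bar r_\pi\ge c-2\sqrt{8t/n}$. ∎

### 4.4 Learning from Samples

As in relative value iteration (Abounadi, Bertsekas, and Borkar 2001), our algorithm reads the offset from the table itself.

> **Algorithm 1: Self-Centered Differential Quantile Learning**
>
> **Input:** levels $\tau_i$, scale $\eta>0$, tolerance $\rho\in(0,1]$, any initial table $\Omega$
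>
> **while** training continues:
> 1. Observe a transition $(S,A,R,S')$ from any behaviour policy.
> 2. Set $\bar R=\eta\times(\text{average of all entries of }\Omega)$.
> 3. For each $i$, let $\bar R_i$ be $\bar R$ clipped to $[\eta\Omega_i(S,A)-\rho,\ \eta\Omega_i(S,A)+\rho]$.
> 4. Apply (5) with the offsets $\bar R_i$.

**Theorem 4.6.** Let Assumption 3.1 hold.

(a) Suppose that $t\le n$ and that no $n\tau_i$ is an integer. There is a problem in $\mathcal P_t$ on which the following holds for every offset rule in (5). Almost surely, either the table is unbounded or
$$\limsup_k\max_i|\bar R_{k,i}-\bar r|\ge\tfrac1{60}(t/n)^{2/3}.$$
The same holds on some problem in $\mathcal C_{2t}$ with the bound $\frac1{120}(t/n)^{1/2}$.

(b) Suppose that the levels are $(\varepsilon,N)$-accurate and that $\eta\le\rho/(9N)$. Almost surely, the table of Algorithm 1 is bounded, and all limit points of $\bar R$ and of the offsets lie within $\varepsilon+3\rho$ of $\bar r$.

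The proof is in Appendix C. Taking $\rho=\min(\varepsilon,1)$ in (b) attains the orders in (a).

The tie condition in (a) holds for the midpoint levels and for almost every choice of levels. For such levels, any consistent estimator of $\bar r$ makes the table unbounded on some problem. Unequal weights do not remove this obstruction, and with one state the tie condition is not needed.

**Proposition 4.7.** Replace the weights $1/n$ in (5) by any probability vector $(w_j)_{j\le n}$, take any levels, and let Assumption 3.1 hold. There is a one-state, one-action problem on which, for every offset rule, almost surely either the table is unbounded or
$$\limsup_k\max_i|\bar R_{k,i}-\bar r|\ge n^{-2/3}/24.$$

This proof is also in Appendix C.

## 5 Discussion, Limitations, and Future Work

We have determined the order of the best long-run accuracy of quantile bootstrapping at fixed levels. Finitely many quantiles suffice for any target accuracy, but some worst-case error always remains. Prediction and quantile-wise control have different exponents, even when every policy mixes quickly.

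Several limitations remain.

* The lower bounds concern individual quantiles, and hence Wasserstein error. They apply to the mean of the quantiles whenever a differential fixed point exists. If the quantiles drift apart linearly, their errors could cancel in the mean.
* Our control operator differs from the mean-greedy rule of D3 Q-learning, for which we prove no upper bound.
* Theorem 4.6(b) gives bounded iterates and accurate offsets. It does not assert that the table converges to a point.
* Huber losses, random or adaptive levels, and mean-corrected projections lie outside the class studied here.
* The levels (6) require a bound on the mixing time, and our constants are not optimized.

Mean-greedy control and finite-sample guarantees are natural next steps.

---

# Technical Appendix

## A Lower Bounds

Our strategy is to run the same levels on one problem with positive average reward and another with negative average reward. If most quantiles move in the correct direction in both, we obtain inequalities from which the levels cancel. We then choose rewards for which these inequalities have no solution.

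### A.1 Eliminating the Levels

Let $\mathcal Y$ be a finite set of finitely supported laws on $[-1,1]$, and let $p=1/(4t)$. The MDP $M(\mathcal Y)$ has a hub state $o$, with one action for each $Y\in\mathcal Y$.

* With probability $1-p$, action $Y$ gives reward $0$ and stays at $o$.
* With probability $p$, it draws $r\sim Y$, gives reward $r$, and moves to $(r,t-1)$.
* From $(r,l)$ with $l\ge1$, every action gives reward $r$ and moves to $(r,l-1)$. We identify $(r,0)$ with $o$.

From any state and under any policy, the chain is at $o$ after $t$ steps with probability at least $(1-p)^t\ge3/4$. Each stationary policy therefore induces a problem in $\mathcal P_t$. Equation (1) is solved by

$$\bar r=\max_{Y\in\mathcal Y}\frac{\mathbb EY}{5-4p},\qquad v(r,l)=l(r-\bar r),\tag{A.1}$$

so $M(\mathcal Y)\in\mathcal C_{2t}$.

**Lemma A.1.** Fix any levels. Let $M_+=M(\{Y_+\})$ and $M_-=M(\mathcal Y)$. At least one of the following holds.

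1. In $M_+$, at least $n/2$ of the rates at $o$ are nonpositive.
2. In $M_-$, at least $n/2$ of the rates at $o$ are nonnegative.
3. There are a probability vector $\omega$ and nondecreasing real vectors $x,y$, all of the same length, such that for every $i$ and every $Y\in\mathcal Y$,
$$\sum_j\omega_j\mathbb P(Y_++x_j\le x_i)+\frac{3t}n\le\sum_j\omega_j\mathbb P(Y+y_j<y_i).\tag{A.2}$$

If no $n\tau_i$ is an integer, the lemma also holds with the rates of $\bar T$ in alternative 1.

*Proof.* In either MDP, let $\theta^k=u+k\lambda$ be the half-line from Lemma 4.1. For $k\ge1$, its entries at each state are sorted in $i$. Hence the rates are sorted too.

At a deterministic transition, $T$ selects the entry with index $g(i)=\lceil n\tau_i\rceil$ of the next state. So does $\bar T$ if no $n\tau_i$ is an integer. Let $w_j$ be the fraction of indices that the $(t-1)$-fold iterate of $g$ maps to $j$. This probability vector is the same in both MDPs.

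Write $\theta_j^k$ for the entries at the hub. For $k\ge t$, the target of action $Y$ has CDF

$$F_Y^k(z)=\frac{1-p}n\#\{j:\theta_j^k\le z\}+p\sum_jw_j\mathbb P(tY+\theta_j^{k-t+1}\le z).$$

Let $m$ count the nonpositive hub rates in $M_+$, and let $m'$ count the negative hub rates in $M_-$. If alternatives 1 and 2 fail, then $m<n/2<m'$. Put $I=\{m+1,\dots,m'\}$, and fix a large $k$.

In $M_+$, put $x_j=\theta_j^{k-t+1}/t$. For $i\in I$, we have $tx_i\le\theta_i^k<\theta_i^{k+1}$, and hence $F_{Y_+}^k(\theta_i^k)\le\tau_i$. Since $k$ is large, $x_j<x_i-1$ for all $j\le m$. Therefore

$$\tau_i\ge(1-p)\frac in+p\sum_{j\le m}w_j+p\sum_{j\in I}w_j\mathbb P(Y_++x_j\le x_i).$$

In $M_-$, put $y_j=\theta_j^{k-t+1}/t$. For $i\in I$, we have $\theta_i^{k+1}<\theta_i^k\le ty_i$, and $F_Y^k(\theta_i^{k+1})\ge\tau_i$ for every action $Y$. Since $k$ is large, $y_j>y_i+1$ for all $j>m'$. Therefore

$$\tau_i\le(1-p)\frac{i-1}n+p\sum_{j\le m}w_j+p\sum_{j\in I}w_j\mathbb P(Y+y_j<y_i).$$

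Subtract, and use $(1-p)/p\ge3t$. This gives (A.2) on $I$ with $w$ in place of $\omega$. In particular, $\sum_{j\in I}w_j>0$. Dividing by this sum, which is at most one, gives alternative 3. ∎

### A.2 Prediction

We need a law whose mean is $\varepsilon$, but which tilts a comparison between two independent copies of any finitely supported distribution in its own favour by only $O(\varepsilon^{3/2})$. The Fourier step is the one behind Nash's inequality (Nash 1958).

**Lemma A.2.** For $0<\varepsilon\le1/12$, there is a finitely supported $Y$ on $[-1,1]$ with $\mathbb EY\ge\varepsilon$ such that, for every probability vector $\omega$ and real vector $x$,

$$\sum_{i,j}\omega_i\omega_j\mathbb P(Y+x_j\le x_i)\ge\tfrac12-5\varepsilon^{3/2}.\tag{A.3}$$

Equivalently, $\sum_{i,j}\omega_i\omega_j\mathbb P(-Y+x_j<x_i)\le\frac12+5\varepsilon^{3/2}$.

*Proof.* Let $\beta$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$. This cubic spline is $C^2$ and supported on $[-1,1]$. It satisfies $|\beta'|\le8/3$ and, almost everywhere, $|\beta'''|\le48$. Its Fourier transform is the fourth power of a sinc function, so $0\le\hat\beta\le1$.

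Put $g=\varepsilon\beta+\beta''/200$, and let $F_0$ be the uniform CDF on $[-1,1]$. Since $|g'|<1/2$, the function $F_0-g$ is the CDF of a variable $Y_0$ on $[-1,1]$ with density at most one. Its mean is $\int g=\varepsilon$.

By symmetry, $\sum_{i,j}\omega_i\omega_jF_0(x_i-x_j)=1/2$. Fourier inversion gives

$$\begin{aligned}\sum_{i,j}\omega_i\omega_jg(x_i-x_j)&=\frac1{2\pi}\int\Big|\sum_j\omega_je^{\mathrm i\xi x_j}\Big|^2\Big(\varepsilon-\frac{\xi^2}{200}\Big)\hat\beta(\xi)\,d\xi\\&\le\frac1{2\pi}\int\Big(\varepsilon-\frac{\xi^2}{200}\Big)_+d\xi\ \le\ 4\varepsilon^{3/2}.\end{aligned}$$

Obtain $Y$ by rounding $Y_0$ up to a grid on $[-1,1]$ that contains the endpoints and has mesh at most $\varepsilon^{3/2}$. The mean does not decrease, and the CDF decreases by at most $\varepsilon^{3/2}$. This proves (A.3). The equivalent form follows by taking complements and exchanging $i$ and $j$. ∎

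**Proof of Theorem 4.3(a).** Let $\varepsilon=(t/n)^{2/3}/12$. Take $Y_+$ from Lemma A.2, and let $\mathcal Y=\{-Y_+\}$. Multiplying (A.2) by $\omega_i$ and summing would give $3t/n\le10\varepsilon^{3/2}$, which is false. Thus alternative 1 or 2 of Lemma A.1 holds. By (A.1), we have $\bar r\ge\varepsilon/5$ in $M_+$ and $\bar r\le-\varepsilon/5$ in $M_-$. ∎

### A.3 Control

Given a probability vector $\omega$ and a nondecreasing vector $x$, call two distinct indices *close* if $|x_i-x_j|<1$. Define

$$C=\sum_{i<j\text{ close}}\omega_i\omega_j,\qquad Z_k=\sum_{\substack{i\le k<j\\ i,j\text{ close}}}\omega_i\omega_j,\qquad Z=\max_kZ_k.$$

**Lemma A.3.** $C\le2\sqrt Z$.

*Proof.* Fix $\delta>0$. Mark each index at which the partial sums of $\omega$ first reach or pass a positive multiple of $\delta$. There are at most $1/\delta$ marks. Cut the index set on both sides of each mark.

Pairs separated by a cut contribute at most $2Z/\delta$ to $C$. Every other pair lies in a run of unmarked indices, and each run has weight less than $\delta$. These pairs contribute at most $\delta/2$. Minimizing $2Z/\delta+\delta/2$ over $\delta$ proves the claim. ∎

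**Proof of Theorem 4.4(a).** Let $\varepsilon=\sqrt{t/n}/12$ and $h=3t/n=432\varepsilon^2$. Let $Y_+$ equal $0$ with probability $1/2$, and $\pm1$ with probabilities $p_\pm=1/4\pm\varepsilon/2$. Take $\mathcal Y=\{-Y_+,-BY_+\}$, where $B$ is an independent fair $\{0,1\}$ variable.

By (A.1), we have $\bar r\ge\varepsilon/5$ in $M_+$ and $\bar r\le-\varepsilon/10$ in $M_-$. It remains to exclude alternative 3 of Lemma A.1.

Suppose that it holds. Put $c_i=\sum_{j<i}\omega_j+\omega_i/2$, and define

$$U_i=\sum_j\omega_j\mathbb P(Y_++x_j\le x_i)-c_i,\qquad V_i=\sum_j\omega_j\mathbb P(-Y_++y_j<y_i)-c_i.$$

For the second action, the right side of (A.2) is at most $c_i+V_i/2$. Hence

$$U_i+h\le\min(V_i,V_i/2).\tag{A.4}$$

Separating the terms $j<i$, $j=i$, and $j>i$, and using $p_+\le1/2$, gives

$$U_i\ge p_-\sum_{j>i\text{ close}}\omega_j-p_+\sum_{j<i\text{ close}}\omega_j,\qquad V_i\le p_+\sum_{j>i\text{ close}}\omega_j-p_-\sum_{j<i\text{ close}}\omega_j.$$

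Here closeness to $i$ is measured with $x$ for $U_i$, and with $y$ for $V_i$.

Let $C,Z_k,Z$ refer to $x$, and let $C',Z'_k,Z'$ refer to $y$. Put $E=\varepsilon(C+C')$. We multiply (A.4) by $\omega_i$ and sum in two ways.

First, choose $k$ with $Z'_k=Z'$. Use the bound $V_i/2$ for $i\le k$, and the bound $V_i$ for $i>k$. This gives

$$h-\varepsilon C\le-(p_--p_+/2)Z'+\varepsilon C'.$$

Since $p_--p_+/2\ge1/16$, we obtain $h\le E$ and $Z'\le16E$.

Second, choose $k$ with $Z_k=Z$, and sum only over $i\le k$. This gives

$$p_-Z-\varepsilon C\le\tfrac12(p_+Z'+\varepsilon C').$$

Since $p_-\ge\max(1/5,p_+/2)$, we obtain $Z\le Z'+5E\le21E$.

Lemma A.3 now yields $E\le2\varepsilon(\sqrt{21}+4)\sqrt E$. Thus $E\le324\varepsilon^2<h$, a contradiction. ∎

## B Upper Bound for Prediction

In this appendix, we prove Theorem 4.3(b). We first bound the rounding map by a smooth map. We then construct a logistic profile for which the spreading caused by rewards cancels the inward pull of the levels.

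Put $\varepsilon=\kappa t=(t/n)^{2/3}$, so that $1/n=\kappa\sqrt\varepsilon$. We may assume that $\varepsilon\le1/400$, since the claim is otherwise trivial.

### B.1 Removing the Rounding

Define

$$f(u)=u(1-u)(2u-1),\qquad b=\frac2{n\kappa},\qquad\Psi(u)=u+\kappa f(u)+\frac{10}n\,u(1-u).$$

On $[0,1]$, we have $|f'|\le1$, and $\Psi$ is increasing.

**Lemma B.1.** If $0\le(1+b)u\le1$, then $\varphi((1+b)u)\le(1+b)\Psi(u)$.

*Proof.* Let $\psi(z)=z+\kappa f(z)$. Equation (6) says that $\psi(\tau_i)=i/(n+1)$. Hence $\varphi(z)\le(1+1/n)\psi(z)\le\psi(z)+2z/n$. Direct expansion gives

$$f((1+b)u)=(1+b)\big[f(u)+bu^2(3-4u-2bu)\big].$$

Since $\kappa b=2/n$, it follows that

$$\frac{\varphi((1+b)u)}{1+b}\le u+\kappa f(u)+\frac2n(u+3u^2-4u^3).$$

Finally, $u+3u^2-4u^3=u(1-u)(1+4u)\le5u(1-u)$. ∎

Define

$$U_k(s,y)=\frac{\#\{i:(T^k0)_i(s)\le y+k\bar r\}}{n(1+b)}.$$

By (4) and Lemma B.1,

$$U_{k+1}(s,y)\le\Psi\big(\mathbb E_sU_k(S',y-R+\bar r)\big).\tag{B.1}$$

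### B.2 A Corrected Logistic Profile

Consider the normalized block increment

$$Y=\frac{G_t-t\bar r+v(S_t)-v(S_0)}{8t}.$$

It satisfies $|Y|\le1$ and $\mathbb E_sY=0$ for all $s$. Let $m(s)=\mathbb E_sY^2$ and $\sigma^2=\mu m$. Set $K=\min(1/20,\sqrt{2\varepsilon}/\sigma)$, with $K=1/20$ if $\sigma=0$. Then

$$\sqrt\varepsilon\le K\le\tfrac1{20},\qquad0\le\varepsilon-\tfrac12K^2\sigma^2\le20\varepsilon K.\tag{B.2}$$

Let $L(z)=1/(1+e^{-z})$. We use the elementary facts

$$L'=L(1-L),\quad L''=-f(L),\quad|L''|,|L'''|\le L',\quad L'(z+y)\le e^{|y|}L'(z).$$

**Lemma B.2.** There is a function $\Gamma(s,z)$ with

$$|\Gamma-L|\le KL',\qquad|\partial_z\Gamma-L'|\le KL',\tag{B.3}$$

such that for all $s$ and $z$,

$$\mathbb E_s\Gamma(S_t,z-KY)\le\Gamma(s,z)-\varepsilon f(L(z))+44\varepsilon KL'(z).\tag{B.4}$$

*Proof.* Let $\mathcal Z=\sum_{j\ge0}(P^{jt}-\mu)$, so that $(I-P^t)\mathcal Zg=g-\mu g$. For $j\ge1$, the $j$th term has norm at most $2^{-j}$ in the sup norm and at most $2$ on $L^1(\mu)$. By interpolation, its norm on $L^2(\mu)$ is at most $2^{(1-j)/2}$. Thus $\mathcal Z$ has norm at most $5$ both in the sup norm and on $L^2(\mu)$.

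Put $(\mathcal Jg)(s)=\mathbb E_s|Yg(S_t)|$. This map fixes $0$ and is $1$-Lipschitz in both norms. By Cauchy–Schwarz, $\mu(\mathcal Jg)\le\sigma\|g\|_2$. Define

$$\chi=\mathcal Zm,\qquad\zeta=\mathcal Z(m+\mathcal J\chi+2K\mathcal J\zeta).$$

The second equation has a unique solution by contraction, since $10K\le1/2$. In either norm, $\|\chi\|\le5\|m\|$ and $\|\zeta\|\le60\|m\|$. Also $\|m\|_\infty\le1$ and $\|m\|_2\le\sigma$. Consequently,

$$\mu(m+\mathcal J\chi+2K\mathcal J\zeta)\le12\sigma^2.$$

Now set

$$\Gamma(s,z)=L(z)+\tfrac12K^2\chi(s)L''(z)+K^3\zeta(s)L'(z).$$

The bounds (B.3) follow from $\frac52K^2+60K^3\le K$.

Expand the three terms of $\Gamma(S_t,z-KY)$ about $z$, to orders two, one, and zero respectively. Each derivative appearing in a remainder is at most $2L'(z)$ in absolute value. Using $\mathbb E_sY=0$, we obtain

$$\begin{aligned}\mathbb E_s\Gamma(S_t,z-KY)&\le L+\tfrac12K^2(m+P^t\chi)L''+K^3(P^t\zeta+m+\mathcal J\chi+2K\mathcal J\zeta)L'\\&\le\Gamma(s,z)+\tfrac12K^2\sigma^2L''+12K^3\sigma^2L'.\end{aligned}$$

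By (B.2), the last two terms sum to at most $\varepsilon L''+(20+24)\varepsilon KL'$. This is (B.4). ∎

### B.3 Propagating the Bound

Let $\nu=K/(8t)$.

**Lemma B.3.** Suppose that $U_k(s,y)\le\Gamma(s,\nu(y+y_0-v(s)))$ for all $s,y$. Then the same holds with $k+t$ in place of $k$ and $y_0+560\varepsilon t$ in place of $y_0$.

*Proof.* We use only (B.1), which is invariant under shifts of time and space, so we may take $k=0$ and $y_0=0$. Fix $s_0$ and $x$. Put $z=\nu(x-v(s_0))$, $\ell=L(z)$, and $w=L'(z)$. For $0\le j\le t$, define

$$V_j(s,y)=\mathbb E_s\Gamma\big(S_j,\nu(y-G_j+j\bar r-v(S_j))\big).$$

If $|y-x|\le2(t-j)$, the second argument of $\Gamma$ is within $\nu(2t+6t)=K$ of $z$. By (B.3), we then have $|V_j(s,y)-\ell|\le4Kw$.

The interval $I=[\ell-5Kw,\ell+5Kw]$ lies in $[0,1]$. For $u\in I$, the bound $1/n\le\kappa K$ gives

$$\Psi(u)-u\le\kappa f(\ell)+5\kappa Kw+\tfrac{10}n(1+5K)w\le\kappa f(\ell)+18\kappa Kw=:d.$$

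Moreover, $t|d|\le2\varepsilon w\le Kw$.

We claim that $U_j(s,y)\le V_j(s,y)+jd$ whenever $|y-x|\le2(t-j)$. This holds for $j=0$. If it holds for $j$, and $|y-x|\le2(t-j-1)$, then (B.1) gives

$$U_{j+1}(s,y)\le\Psi\big(V_{j+1}(s,y)+jd\big)\le V_{j+1}(s,y)+(j+1)d,$$

because the argument of $\Psi$ lies in $I$. This proves the claim.

Taking $j=t$ and applying (B.4), the terms $\varepsilon f(\ell)$ cancel:

$$U_t(s_0,x)\le\mathbb E_{s_0}\Gamma(S_t,z-KY)+td\le\Gamma(s_0,z)+62\varepsilon Kw.$$

Let $\delta=70\varepsilon K<0.009$. By (B.3),

$$\Gamma(s_0,z+\delta)-\Gamma(s_0,z)\ge(1-K)e^{-\delta}\delta w\ge62\varepsilon Kw.$$

Since $\delta/\nu=560\varepsilon t$, the lemma follows. ∎

**Proof of Theorem 4.3(b).** By (B.3), we have $0\le\Gamma\le2L$ and $1-\Gamma\le2(1-L)$. Also $\nu\ge\sqrt\varepsilon/(8t)$. Since $U_0(s,y)=\mathbf 1\{y\ge0\}/(1+b)$, the hypothesis of Lemma B.3 holds at $k=0$ for some $y_0$ depending only on $n$ and $t$.

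Iterate the lemma, and note that $U_k(s,y)$ vanishes whenever it is less than $1/(n(1+b))$. For every multiple $N$ of $t$, this gives

$$T^N0\ge N(\bar r-560\varepsilon)-y_1,$$

where $y_1$ depends only on $n$ and $t$. The levels are symmetric, so negating all rewards gives $\bar T^N0\le N(\bar r+560\varepsilon)+y_1$. Choosing $N\ge y_1/(240\varepsilon)$ completes the proof. ∎

## C Almost Sure Analysis

Both parts of Theorem 4.6 follow from one comparison lemma. Its proof is a shrinking-box argument in the style of Tsitsiklis (1994). We write $x=(s,a,i)$ for a table entry and $\Omega^k$ for the table at step $k$.

### C.1 Barriers

For a state-action table $W$, write $W_j(s)=\max_aW_j(s,a)$, as before. Each barrier below must have at least one finite entry.

* An *upper barrier at rate $c$* has entries in $\mathbb R\cup\{+\infty\}$, and satisfies $\mathbb P(X_{s,a}(W)\le W(x)+c)>\tau_i$ at every finite entry $x$.
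* A *lower barrier at rate $c$* has entries in $\mathbb R\cup\{-\infty\}$, and satisfies $\mathbb P(X_{s,a}(W)<W(x)+c)<\tau_i$ at every finite entry $x$.

**Lemma C.1.** Let $W$ be an upper barrier at rate $c$, and put $D_k=\Omega^k-W$ on its finite entries. Almost surely, the following holds for all $\delta>0$ and $u_0\in\mathbb R$. Suppose that, for all large $k$, any entry with $D_k(x)\ge u_0-\delta$ is updated only with offsets of at least $c+\delta$. Then $\limsup_k\max_xD_k(x)\le u_0$.

The same holds for a lower barrier, with $D_k=W-\Omega^k$ and offsets of at most $c-\delta$.

*Proof.* Consider an upper barrier. When a finite entry $x$ is updated, define

$$\xi_k(x)=\tau_i-\frac1n\sum_j\mathbf 1\{R+W_j(S')\le W(x)+c\}.$$

Its conditional mean is a constant $-d_x<0$. By Assumption 3.1, the martingale series $\sum_k\alpha_k(x)(\xi_k(x)+d_x)$ converges almost surely for each $x$. Fix such an outcome. Choose $k_0$ after which the offset hypothesis holds, all step sizes are at most $\delta/8$, and all sums of consecutive terms of these series are at most $\delta/8$.

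Suppose that $u\ge u_0$, $k_1\ge k_0$, and $\max D_{k_1}\le u$. Call $x$ *high* at time $k$ if $D_k(x)>u-\delta/2$. If $\max D_k\le u+\delta/2$ and $x$ is high, then

$$R+W_j(S')\le W(x)+c\quad\Longrightarrow\quad R-\bar R_{k,i}+\Omega^k_j(S')\le W(x)+u-\tfrac\delta2<\Omega^k(x).$$

The increment of $D_k(x)$ is therefore at most $\alpha_k(x)\xi_k(x)$.

We show by induction that $\max D_k\le u+\delta/2$ for all $k\ge k_1$. If $x$ has been high throughout $[k_1,k]$, then

$$D_{k+1}(x)\le u+\tfrac\delta8-d_x\sum_{l=k_1}^k\alpha_l(x).$$

Otherwise, summing from the last time at which $x$ was not high gives

$$D_{k+1}(x)\le u-\tfrac\delta2+\tfrac\delta8+\tfrac\delta8=u-\tfrac\delta4.$$

This closes the induction. The first case cannot last forever, because the step sizes have infinite sum. Hence $\max D_k\le u-\delta/4$ eventually. Repeating the argument finitely many times proves the claim.

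For a lower barrier, take $\xi_k(x)=\frac1n\sum_j\mathbf 1\{R+W_j(S')<W(x)+c\}-\tau_i$. If $R+W_j(S')\ge W(x)+c$, then $W_j(S')$ is attained at a finite entry, and so $\Omega_j^k(S')\ge W_j(S')-\max D_k$. Under the same conditions as above, the $j$th indicator in (5) then vanishes. The increment of $D_k(x)$ is again at most $\alpha_k(x)\xi_k(x)$, and the rest of the argument is unchanged. ∎

### C.2 Proof of Theorem 4.6

**Part (a).** Use the pair $M_\pm$ from Section A.2 for prediction, or from Section A.3 for control. Since no $n\tau_i$ is an integer, Lemma A.1 leaves two cases.

*Case 1: some rate of $\bar T$ in $M_+$ is nonpositive.* Let $\theta^k$ be the half-line of $\bar T$, and fix a large $k$. Put $W=\theta^k$ at entries with nonpositive rate, and $W=+\infty$ elsewhere. At a finite entry, (2) and $\theta_i^{k+1}(s)\le\theta_i^k(s)$ give

$$\mathbb P\big(X_{s,a}(\theta^k)\le\theta_i^k(s)\big)>\tau_i.$$

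For large $k$, entries with positive rate contribute nothing to this probability. Thus $W$ is an upper barrier at rate $0$.

If $\limsup_k\max_i|\bar R_{k,i}-\bar r|<\bar r$, then the offsets eventually exceed some $\delta>0$. Lemma C.1 applies with every $u_0$, so the entries of $\Omega^k$ at which $W$ is finite tend to $-\infty$.

*Case 2: some rate of $T$ in $M_-$ is nonnegative.* Let $\theta^k$ be the half-line of $T$, and fix a large $k$. For each $(s,i)$ with nonnegative rate, choose an action $a$ attaining $(T\theta^k)_i(s)$, and put $W_i(s,a)=\theta_i^k(s)$. Set all other entries to $-\infty$. At a finite entry, (2) gives

$$\mathbb P\big(X_{s,a}(\theta^k)<\theta_i^k(s)\big)<\tau_i.$$

For large $k$, entries with negative rate are already counted in full in this probability. Thus $W$ is a lower barrier at rate $0$. If the offsets have limiting error less than $|\bar r|$, Lemma C.1 shows that the corresponding entries of $\Omega^k$ tend to $+\infty$.

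In both cases, the lower bounds on $|\bar r|$ from Appendix A give the stated constants.

**Part (b).** We may assume that $\varepsilon\le2$. Put $c=\bar r+\varepsilon$. Following a standard construction for monotone homogeneous maps (Gaubert and Gunawardena 2004), let

$$\theta=\min_{0\le j<N}(\bar T^j0-jc).$$

Monotonicity and $\bar T^N0\le Nc$ give $\bar T\theta\le\theta+c$. Define $W_i(s,a)=\bar q_{\tau_i}(X_{s,a}(\theta))-c$. Then $W_i(s)\le\theta_i(s)$, so (2) shows that $W$ is an upper barrier at rate $c$. Since $|c|\le3$ and $\|\bar T^j0\|_\infty\le j$, we have $\|W\|_\infty\le4N$.

The offset used for entry $x$ is at least $\eta\Omega^k(x)-\rho$. Lemma C.1 therefore applies with $\delta=\rho$ and $u_0=(c+2\rho)/\eta+\rho+4N$. It gives

$$\limsup_k\max_x\eta\Omega^k(x)\le c+2\rho+\eta(\rho+8N)\le\bar r+\varepsilon+3\rho.$$

For the other direction, use $c=\bar r-\varepsilon$, the table $\theta=\max_{0\le j<N}(T^j0-jc)$, and the lower barrier $W_i(s,a)=q_{\tau_i}(X_{s,a}(\theta))-c$. The same argument gives $\liminf_k\min_x\eta\Omega^k(x)\ge\bar r-\varepsilon-3\rho$.

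The table is thus bounded. Both $\bar R$ and the offsets lie between the smallest and largest entries of $\eta\Omega^k$, which proves the claim. ∎

### C.3 Proof of Proposition 4.7

Take $Y$ from Lemma A.2 with $\varepsilon=n^{-2/3}/12$. Let $R=BY$, where $B$ is an independent fair $\{0,1\}$ variable. Then $\mathbb ER\ge n^{-2/3}/24$. Since $\sum_iw_i^2\ge1/n$, every table $\Omega$ satisfies

$$\sum_{i,j}w_iw_j\mathbb P(R+\Omega_j\le\Omega_i)\ge\frac12\Big(\frac12+\frac1{2n}\Big)+\frac12\Big(\frac12-5\varepsilon^{3/2}\Big)\ge\frac12+\frac1{6n}.\tag{C.1}$$

If $\sum_iw_i\tau_i\le1/2$, use the reward $R$. Whenever all offsets are positive, the increment of $\sum_iw_i\Omega_i$ is at most

$$\alpha_k\Big(\frac12-\sum_{i,j}w_iw_j\mathbf 1\{R+\Omega_j\le\Omega_i\}\Big).$$

By (C.1), this expression has conditional mean at most $-\alpha_k/(6n)$, and the sum of its martingale parts converges almost surely. Hence $\sum_iw_i\Omega_i^k\to-\infty$ almost surely on the event that the offsets are eventually positive.

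If $\sum_iw_i\tau_i>1/2$, use the reward $-R$. Taking complements in (C.1) shows in the same way that $\sum_iw_i\Omega_i^k\to+\infty$ when the offsets are eventually negative.

In either case, offsets with limiting error less than $n^{-2/3}/24$ eventually have the sign of $\bar r$, and the table is unbounded. ∎
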